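# Regular Communication Topologies Are Asymptotically Optimal: The Weighted Ramanujan Bound for Every Average Degree at Least Three

Claude

*Autonomous unpublished manuscript*

***Abstract*—In decentralized learning (DL), regular topologies are believed to mix best among topologies with the same number of links. The sharpest form of this belief is the weighted Alon–Boppana conjecture, which goes back to Batson, Spielman, and Srivastava. It asserts that a graph with $n$ devices, at most $dn/2$ links, and nonnegative link weights has Laplacian condition number at least $(d+2\sqrt{d-1})/(d-2\sqrt{d-1})-o(1)$ as $n\to\infty$. However, existing bounds miss this value or restrict the cycles or degrees, and the assertion fails for some $d$ between 2 and 3. In this paper, we prove it for every fixed real $d\ge3$, with no further assumption on the graph or its weights. For every integer $d\ge3$, random regular graphs are therefore asymptotically optimal gossip topologies and spectral sparsifiers of the complete graph. Last, we show that for the same integer budgets, suitable regular topologies also asymptotically minimize the hitting time of symmetric random walks.**

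***Index Terms*—Decentralized Learning, Communication Topology, Alon–Boppana Bound, Spectral Sparsification, Hitting Time**

## I. Introduction

In decentralized learning (DL), each device averages its model with those of its neighbors in a *communication topology*. The number of rounds depends on how fast this averaging mixes [2], while every link costs communication. Ching *et al.* [1] study a setting in which links outside a social network also require differential privacy (DP) noise. Their algorithm builds near-regular topologies, on the belief that regularity is best for a given number of links. Their support is an experiment with 16 devices and 32 links, in which both the hitting time and the inverse spectral gap grow with the degree deviation.

The same belief is a conjecture in spectral graph theory. The best large $d$-regular graphs have Laplacian condition number $\lambda_n/\lambda_2$ approaching

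$$\kappa_d=\frac{d+2\sqrt{d-1}}{d-2\sqrt{d-1}}.\tag{1}$$

Batson *et al.* [3] conjectured that irregular degrees and link weights cannot improve the leading behavior $1+4/\sqrt d$ (see [4]). Spielman conjectured that they cannot improve $\kappa_d$ itself (see [7, Conjecture 1.1]).

Table I shows that the question is delicate. Attaching one leaf to every device of a regular expander beats (1) at average degree $5/2$ and comes within 9% of it at average degree 3.

TABLE I. LIMITING CONDITION NUMBERS (SEE SECTION VI)

| Topology | Average degree $d$ | $\lambda_n/\lambda_2$ | $\kappa_d$ |
|---|---|---|---|
| 3-regular with leaves | 5/2 | 85.2 | 98.0 |
| 4-regular with leaves | 3 | 36.9 | 34.0 |

An exact bound faces three challenges:

1) *Hubs and loners.* Test vectors tend to favor high-degree devices, whereas the budget counts all devices equally.

2) *Odd cycles.* A lower bound on $\lambda_n$ needs a test vector with alternating signs, and odd cycles destroy the alternation.

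3) *No slack.* The estimates must be tight on regular topologies.

To address them, we design a procedure, GrowTest. It adjusts amplitudes on devices and lengths on links until the devices satisfy local balance conditions. A weighted sum of these conditions then counts the links. The contributions are as follows.

- We prove that $\lambda_n/\lambda_2\ge\kappa_d-o(1)$ as $n\to\infty$, for every fixed real $d\ge3$ and all nonnegative weights. This determines the asymptotic optimum for every integer $d\ge3$.
- We deduce the corresponding bounds for symmetric gossip with nonnegative link weights and for sparsifiers of the complete graph.
- For the same range of $d$, we prove the lower bound $(\frac{d-1}{d-2}-o(1))n$ on the hitting time of symmetric walks. It is sharp for integer $d$, which confirms the belief in [1] asymptotically.

## II. Related Work

### A. Topology Design for DL

Nedić *et al.* [2] relate decentralized convergence to the spectral gap and the hitting time of the lazy Metropolis matrix. Ching *et al.* [1] use these quantities to select links and DP devices. However, neither work identifies the best topology under a link budget.

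### B. Alon–Boppana Bounds with Weights

The classical bound concerns unweighted regular graphs [8]. For general weighted graphs, Batson *et al.* [3] prove $\lambda_n/\lambda_2\gtrsim1+2/\sqrt d$. Srivastava and Trevisan [4] reach $1+4/\sqrt d-O(d^{-5/8})$ when the girth exceeds $2d^{1/8}+1$. Chen *et al.* [5] obtain the same leading term when the weighted degrees are equal or short odd cycles are rare, and they record the general case as a conjecture. Polyanskii and Sadykov [6] bound the second eigenvalue under equal weighted degrees and further degree conditions. Ma *et al.* [7] refute the exact conjecture for infinitely many average degrees above 2. Nevertheless, none of these works proves (1) for unrestricted weighted graphs at any $d\ge3$.

### C. Earlier Ideas Used Here

Test vectors that decay with distance, with or without alternating signs, come from [8] and [4]. Our balance conditions are modeled on Aomoto's equations for Green functions on trees [9]. The submultiplicative step in Lemma 5 is in the style of Simon [10]. However, the tree equations do not control the top of the Laplacian spectrum in the presence of odd cycles, which is the purpose of the link labels below.

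## III. Preliminaries

**Definition 1** (Weighted Topology)**.** A weighted topology $G=(V,E,w)$ is a simple undirected graph on $n$ devices with weights $w_e>0$. Its Laplacian satisfies $f^\top Lf=\sum_{uv\in E}w_{uv}(f_u-f_v)^2$ and has eigenvalues $0=\lambda_1\le\dots\le\lambda_n$. Its condition number is $\kappa(G)=\lambda_n/\lambda_2$, taken to be $\infty$ if $G$ is disconnected.

**Definition 2** (Hitting Time)**.** For an irreducible symmetric stochastic matrix $M$, let $H_{uv}$ be the expected number of steps from $u$ to $v$, and let $\mathcal H(M)=\max_{u,v}H_{uv}$.

With $\mathcal Z$ the pseudoinverse of $I-M$, the standard identities [11, Ch. 2] are

$$H_{uv}=n(\mathcal Z_{vv}-\mathcal Z_{uv}),\qquad \frac1n\sum_uH_{uv}=n\mathcal Z_{vv}.\tag{2}$$

For the examples, we use two facts about a uniformly random $d$-regular graph, where $d\ge3$ is fixed and $dn$ is even. With probability tending to one, its nontrivial adjacency eigenvalues have modulus at most $2\sqrt{d-1}+o(1)$ [12]. For each fixed $g$, its girth is at least $g$ with probability bounded away from zero [13].

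## IV. The Link-Budget Problem & Main Results

**Definition 3** (Link Budget)**.** A topology *meets budget $d$* if $|E|\le dn/2$. A matrix is *supported* on a topology if its off-diagonal entries vanish outside the links.

We ask for the best mixing among all topologies that meet budget $d$. The lower bounds below thus hold for every social network and every choice of DP devices.

**Theorem 1.** For every real $d\ge3$ and every $\eta>0$, there is $n_0$ such that every weighted topology on $n\ge n_0$ devices that meets budget $d$ satisfies

$$\kappa(G)\ge\kappa_d-\eta.\tag{3}$$

For integer $d$, the infimum of $\kappa(G)$ over these topologies tends to $\kappa_d$ as $n\to\infty$ with $dn$ even.

**Corollary 1.** Fix a real $d\ge3$, and let $n\to\infty$ among topologies that meet budget $d$.

1) Every supported symmetric matrix $M$ with unit row sums and nonnegative off-diagonal entries has norm at least $2\sqrt{d-1}/d-o(1)$ on $\mathbf1^\perp$.

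2) If $(1-\rho)L_{K_n}\preceq L\preceq(1+\rho)L_{K_n}$, then $\rho\ge2\sqrt{d-1}/d-o(1)$.

Indeed, a norm or error $\rho<1$ makes the condition number of the Laplacian $I-M$ or $L$ at most $(1+\rho)/(1-\rho)$. The second statement proves the conjecture recorded in [5].

**Theorem 2.** Fix a real $d\ge3$. Every irreducible symmetric stochastic matrix $M$ supported on a topology that meets budget $d$ satisfies

$$\mathcal H(M)\ge\frac{d-1}{d-2}\,n-O_d(\sqrt n).$$

For integer $d$, simple random walks on a sequence of $d$-regular graphs attain this value up to $o(n)$.

The lazy Metropolis matrix in [1] is $(I+M)/2$ for such an $M$, and $M$ is the simple random walk when the graph is regular. Laziness doubles hitting times, so Theorem 2 holds for that matrix with an extra factor of 2.

## V. Proof Design — GrowTest

Fix $q\ge2$ and $0<\varepsilon<1/2$, and set

$$z_0=\sqrt q,\quad y_0=\ln z_0,\quad \tau=\cosh y_0,\quad a=\tau-1,\quad b=\tau+1.\tag{4}$$

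Then $b/a=\kappa_{q+1}$. We prove the following form of the lower bound.

**Proposition 1.** If $n\ge n_0(q,\varepsilon)$ and $a+2\varepsilon\le\lambda_2\le\lambda_n\le b$, then $2|E|\ge(q+1-\varepsilon)n$.

To deduce (3), choose $q>d-1$ with $b/a>\kappa_d-\eta$. Then choose $\varepsilon<q+1-d$ with $b/(a+2\varepsilon)\ge\kappa_d-\eta$. A topology violating (3), scaled so that $\lambda_n=b$, satisfies the hypothesis of Proposition 1. It therefore exceeds its budget.

In the rest of this section, $G$ satisfies that hypothesis and $n$ is large. In particular, $G$ is connected and every weighted degree is at most $b$. Lemmas 1–5 are proved in the Appendix.

### A. Assign States to Devices

The *core* is what remains after repeatedly deleting devices of degree one. Deleted devices are *pendant*.

**Lemma 1.** The core is nonempty, and the trees hanging from a core device $v$ contain $\pi_v\le2b/a$ pendant devices in total.

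From now on, devices and links belong to the core unless stated otherwise. Let $j_v\ge2$ be the degree of $v$ in the core, and let $D_v\le b$ be its weighted degree there.

Each device moves along a fixed compact path of *states* $(z,s,\ell)$. The path comes with a function $m(z)\ge1$ and a parameter $p\in[0,1]$.

**Definition 4** (Track)**.**

*Sparse track* ($2\le q\le9$). Set $p=0$. There are three legs:

1) $s=\ell=1$, and $z$ decreases from 6 to $\tau$.

2) $z=\tau$ and $\ell=1/s$, and $s$ increases from 1 to $\tau^2$.

3) $z=\tau$ and $\ell=\tau^2/s^2$, and $s$ increases until $\ell=\varepsilon/2$.

On $z\ge1$, the function $\mu(z)=\frac{(z-1)^2}{2z(1+z^2)}$ increases up to the real root $z_c=3.38\ldots$ of $z^3-3z^2-z-1$ and then decreases. Set $m(z)=1$ for $z\le z_c$, and $m(z)=1+2z(\mu(z_c)-\mu(z))$ otherwise.

*Dense track* ($q>9$). Set $p=\min\{1,2y_0/7\}$. There is only leg 1, on which $s=\ell=1$ and $z$ decreases from $2z_0$ to $z_0/2$. With $\zeta=z/z_0$, set $m(z)=1+\nu(\zeta-1)^2/2$, where

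$$\nu=\begin{cases}0.3,&\zeta\ge1,\\ 1/3,&\zeta<1\text{ and }y_0\le3/2,\\ 2/3,&\zeta<1\text{ and }y_0>3/2.\end{cases}$$

Let $\chi=2q/(q-1)$ and $\Gamma=q\chi$. A state determines

$$\alpha,\beta=ms\sqrt{\frac{\Gamma}{2(1+z^2)}}\Big(1\pm\frac1z\Big),\quad A=\ell(1+z^2),\quad c=\frac{2\Gamma\ell s^2}{z},\quad W=bc-2A\alpha^2,\tag{5}$$

where $\alpha$ takes the plus sign. The amplitudes $\alpha>\beta\ge0$ test the bottom and the top of the spectrum. The numbers $A,c,\ell,W$ serve to count links.

**Lemma 2** (Device Inequalities)**.**

(i) Both $\alpha+\beta$ and $\alpha-\beta$ are continuous and nondecreasing along the track, and $2\alpha^2\le1$ in the first state.

(ii) Every state has $W+A+2(1-\ell)\ge q+1$. The last state has $W+2(1-\ell)\ge q+1-\varepsilon$.

(iii) Every state has $c\le A(\alpha^2-\beta^2)$ and $Aab(\alpha+\beta)^2/2\ge q-1$.

### B. Assign Labels to Links

Let $k(y)=1+e^{2y}$ and $S(y)=\sin^2\frac{\pi y}{2y_0}$. For a link $e=uv$, define

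$$\begin{gathered}P=\alpha_u\alpha_v+\beta_u\beta_v,\qquad N=\alpha_u\alpha_v-\beta_u\beta_v,\qquad \Lambda(\theta)=(1-\theta)N+\theta P,\\ \sigma=\frac{c_u+c_v}{A_u+A_v},\qquad k(y_*)=\frac{A_u+A_v}{\ell_u+\ell_v}.\end{gathered}\tag{6}$$

The number $z_*=e^{y_*}$ satisfies $z_*^2=(\ell_uz_u^2+\ell_vz_v^2)/(\ell_u+\ell_v)$, so it lies between $z_u$ and $z_v$. Hence $y_*\le Y$, where $Y$ is the value of $\ln z$ in the first state.

**Lemma 3** (Link Inequality)**.** For any two states, $\sigma\le N$, and for $0\le y\le y_*$,

$$\sigma\cosh y\le\Lambda(\theta(y)),\qquad\text{where }\ \theta(y)=pS(y)+(1-p)\frac{k(y)}{k(y_*)}.\tag{7}$$

**Definition 5** (Valid Label)**.** A link is either *closed*, with load $\psi_e=0$, or *open*, with a load $\psi_e\ge0$ and a length $y_e\in[0,Y]$. A closed label is always valid. An open label is valid if

$$w_e\Lambda(pS(y))\ge\psi_e\cosh y\qquad\text{for all }0\le y\le y_e,\tag{8}$$

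$$w_e\Lambda(pS(y_e)+1-p)\ge\psi_e\cosh y_e+e^{-y_e}/2.\tag{9}$$

Ineq. (9) will handle the links of a shortest-path tree, and ineq. (8) will handle the links that close cycles.

Both $P$ and $N$ are positive combinations of the products $(\alpha_u\pm\beta_u)(\alpha_v\pm\beta_v)$. By Lemma 2(i), a valid label therefore stays valid when devices advance along the track.

**Lemma 4.** If the *target load* $\psi_e^*=\sigma w_e-1/k(y_*)$ is positive, then $e$ has a valid open label with that load.

### C. Grow the Configuration

A *configuration* consists of a state for each device and a valid label for each link. Define $Q_v$ and the *deficit* $\Delta_v$ by

$$Q_v=\alpha_v^2(D_v-a)+\beta_v^2(b-D_v)-\frac{\pi_vab}{2}(\alpha_v+\beta_v)^2,\qquad \Delta_v=1+\sum_{e\ni v}\psi_e-Q_v.\tag{10}$$

The first two terms of $Q_v$ sum to $2\alpha_v^2-(b-D_v)(\alpha_v^2-\beta_v^2)$, so $Q_v\le2\alpha_v^2$.

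Let $h_o(v)$ be the distance from $o$ to $v$ through open links with lengths $y_e$, and let

$$Z_o(R)=\sum_{v:\,h_o(v)\le R}e^{-2h_o(v)}.$$

**Lemma 5** (Self-Improving Bound)**.** There are constants $T>0$ and $B\ge1$, depending only on $q$ and $\varepsilon$, with the following property for large $n$. If a configuration has $\Delta_o\ge0$ and $Z_o(T)\le3B$ for all $o$, then it has $\Delta_o\le1$ and $Z_o(T)\le B$ for all $o$.

Given a tolerance $\gamma>0$, GrowTest has the following three phases.

*1) Initialization Phase:* Put every device in the first state and close every link. Then $Z_o(T)=1$ for all $o$, and all deficits are nonnegative by Lemma 2(i).

*2) Device Advancing Phase:* Move each device forward until its deficit is zero or it reaches the last state. This changes no label, no distance, and no other device's deficit.

*3) Link Relabeling Phase:* If some link has $\psi_e<\psi_e^*-\gamma$, give that one link the label from Lemma 4 and return to phase 2. Otherwise, stop.

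Relabeling only increases deficits. After a link $uv$ is relabeled, the new distance from $o$ to any device is at least its old distance from one of $o,u,v$. Thus $Z_o(T)$ grows to at most $3B$, and Lemma 5 restores the bound $B$.

The target loads are bounded, and each relabeling adds more than $\gamma$ to a load. Hence GrowTest stops. At that point, $\psi_e\ge\psi_e^*-\gamma$ on every link. Every device either has $\Delta_v=0$, or is in the last state and has $\Delta_v\le1$.

### D. Count the Links

Multiply $\psi_e\ge\psi_e^*-\gamma$ by $A_u+A_v$ and sum over links. This yields

$$\sum_vA_v\sum_{e\ni v}\psi_e\ge\sum_v(c_vD_v-\ell_vj_v)-O(\gamma|E|).\tag{11}$$

On the other hand, eq. (10) and Lemma 2(iii) give

$$A_v\sum_{e\ni v}\psi_e\le c_vD_v-W_v-A_v(1-\Delta_v)-(q-1)\pi_v.\tag{12}$$

Since $j_v\ge2$ and $\ell_v\le1$, Lemma 2(ii) gives, for both kinds of device,

$$W_v+A_v(1-\Delta_v)+j_v(1-\ell_v)\ge q+1-\varepsilon.$$

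Combine the three inequalities and let $\gamma\to0$ with $G$ fixed. We obtain

$$\sum_vj_v\ge\sum_v\big[q+1-\varepsilon+(q-1)\pi_v\big].$$

The whole topology has $2|E|=\sum_v(j_v+2\pi_v)$ and $n=\sum_v(1+\pi_v)$. Proposition 1 follows. ■

**Example 1.** Take a $(q+1)$-regular graph with weights $1/(2\sqrt q)$, and put every device at $z=z_0$. Then $D_v=\tau$, $Q_v=\chi$, and the target load is $1/(q-1)$. With these loads every deficit is zero, and $W+A=q+1$. The count therefore loses nothing on regular topologies. ■

## VI. Performance of Explicit Topologies

### A. Regular Topologies

For integer $d\ge3$, Friedman's theorem [12] gives $d$-regular graphs with $\kappa(G)\le\kappa_d+o(1)$. This completes Theorem 1.

By [13] and a diagonal argument, these graphs can also be chosen with girth tending to infinity. For their simple random walks, $\mathcal Z=\sum_{t\ge0}(M^t-\mathbf1\mathbf1^\top/n)$ converges geometrically, uniformly in $n$. Truncating the series shows, uniformly in $u$ and $v$, that $\mathcal Z_{uv}\ge-o(1)$. It also shows that $\mathcal Z_{vv}$ tends to the Green function of the $d$-regular tree, which is $(d-1)/(d-2)$. By eq. (2), the bound in Theorem 2 is attained.

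### B. Topologies with Leaves

Attach one leaf to each device of such a graph, with all weights equal to one. A Laplacian eigenvalue $x$ of the original graph yields the two eigenvalues $(x+2\pm\sqrt{x^2+4})/2$, both increasing in $x$. Substituting the spectral edges $3\pm2\sqrt2$ and $4\pm2\sqrt3$ gives Table I. Hence the threshold 3 in Theorem 1 cannot be lowered to $5/2$. That the conjecture fails for some average degrees was first shown in [7].

## VII. Conclusion

This paper proves the weighted Alon–Boppana conjecture for every fixed average degree $d\ge3$. For integer budgets in this range, no choice of irregular degrees or nonnegative symmetric weights asymptotically beats the best regular topologies, in condition number or in hitting time. The results do not cover negative weights or directed links, and they do not decide which $d\in(2,3)$ satisfy the bound.

## References

[1] C.-W. Ching, H.-S. Huang, C.-A. Yang, Y.-C. Liu, and J.-J. Kuo, "Efficient communication topology via partially differential privacy for decentralized learning," in *IEEE ICCCN*, 2021.

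[2] A. Nedić, A. Olshevsky, and M. G. Rabbat, "Network topology and communication-computation tradeoffs in decentralized optimization," *Proc. IEEE*, vol. 106, 2018.

[3] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, 2012.

[4] N. Srivastava and L. Trevisan, "An Alon-Boppana type bound for weighted graphs and lowerbounds for spectral sparsification," in *SODA*, 2018.

[5] A. Chen, J. Shi, and L. Trevisan, "Cut sparsification of the clique beyond the Ramanujan bound: A separation of cut versus spectral sparsification," *arXiv:2008.05648*, 2021.

[6] A. Polyanskii and R. Sadykov, "Alon-Boppana-type bounds for weighted graphs," *arXiv:2305.07560*, 2023.

[7] J. Ma, Q. Tang, Y. Wang, and Z. Zheng, "On Spielman's Laplacian eigenratio conjecture and related problems," *arXiv:2604.17907*, 2026.

[8] A. Nilli, "On the second eigenvalue of a graph," *Discrete Math.*, vol. 91, 1991.

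[9] K. Aomoto, "Algebraic equations for Green kernel on a tree," *Proc. Japan Acad. Ser. A*, vol. 64, 1988.

[10] B. Simon, "Correlation inequalities and the decay of correlations in ferromagnets," *Comm. Math. Phys.*, vol. 77, 1980.

[11] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, monograph, 2002.

[12] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Mem. Amer. Math. Soc.*, vol. 195, 2008.

[13] B. Bollobás, "A probabilistic proof of an asymptotic formula for the number of labelled regular graphs," *European J. Combin.*, vol. 1, 1980.

## Appendix

### A. Proof to Lemma 1

Let $\pi_0=2b/a$. Suppose that all links of $G$ leaving a set $U$ meet a single device. Then $b\ge\lambda_2|U|(n-|U|)/n$, so $\min\{|U|,n-|U|\}\le\pi_0$.

Suppose that the root of a hanging tree, or of $G$ itself if $G$ is a tree, has more than $\pi_0$ descendants. Take a deepest device with more than $\pi_0$ descendants. Each of its child subtrees has at most $\pi_0+1$ devices, so some union $U$ of them has $\pi_0<|U|\le2\pi_0+1$. This is impossible for $n>3\pi_0+1$. ■

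### B. Proof to Lemma 2

Let $\Pi=ab\Gamma=q(q-1)/2$. Since $q\ge2$, we have $\Pi\ge q-1$ and $2\sqrt\Pi\ge q$. From (5),

$$A(\alpha^2-\beta^2)=m^2c,\quad A(\alpha+\beta)^2=2\Gamma\ell s^2m^2,\quad W=\Gamma\ell s^2\Big[\frac{2b}z-m^2\Big(1+\frac1z\Big)^2\Big].$$

Part (iii) follows because $m\ge1$ and $\ell s^2\ge1$. On leg 1, direct expansion gives

$$z^2(W+A-q-1)=(z-z_0)^2(z^2+2z_0z-\chi)-\Gamma(m^2-1)(1+z)^2.\tag{13}$$

Next, $\alpha+\beta=ms\sqrt{2\Gamma/(1+z^2)}$ and $\alpha-\beta=(\alpha+\beta)/z$. The monotonicity in (i) thus follows from $zm'/m\le z^2/(1+z^2)$. As $m'>0$ only for $z>3$, it suffices to check $zm'\le0.9$.

*1) Sparse track:* Here $\Gamma\le81/4$, $\chi\le4$, and $\mu(z_c)<0.0675$. On $[z_c,6]$ we have $m=2\mu(z_c)z+2z/(1+z^2)$, so

$$m'(z_c)=0,\qquad 0<m''=\frac{4z(z^2-3)}{(1+z^2)^3}<0.06,\qquad zm'\le0.81,\qquad m\le1.135.$$

In the first state, $2\alpha^2\le\frac{81}4\cdot1.135^2\cdot\frac{49}{1332}<1$. This proves (i).

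For $\tau\le z\le z_c$, the right side of (13) is nonnegative, since $m=1$ and $z^2+2z_0z\ge q+2\ge\chi$.

For $z_c\le z\le6$, we have $m-1\le0.03(z-3)^2$, so $\Gamma(m^2-1)\le1.3(z-3)^2$. The expression $(z-z_0)^2(z^2+2z_0z-4)$ decreases in $z_0\in[\sqrt2,3]$. The first term in (13) is therefore at least $(z-3)^2(z^2+6z-4)$. This suffices because $z^2+6z-4\ge1.3(1+z)^2$ on $[3,6]$.

On leg 2, $W=s\Pi/\tau^2$, so

$$W+A+1-\ell=1+\tau^2/s+s\Pi/\tau^2\ge1+2\sqrt\Pi\ge q+1.$$

On leg 3, $W=\Pi\ge q-1$ and $A\ge2\ell$, and the last state has $2\ell=\varepsilon$. This proves (ii).

*2) Dense track:* Let $r=1/z_0<1/3$, so $\chi=2/(1-r^2)\le9/4$. For $\zeta\ge1$ we have $zm'=0.3\zeta(\zeta-1)\le0.6$. In the first state,

$$2\alpha^2=\chi\cdot1.15^2\cdot\frac{(2+r)^2}{4(4+r^2)}\le\frac94\cdot1.15^2\cdot\frac{49}{148}<1.$$

This proves (i). By (13), the first claim of (ii) reduces to

$$\chi\,\frac{\nu(m+1)}2\,(\zeta+r)^2\le\zeta^2+2\zeta-\chi r^2.$$

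If $\nu\le1/3$, the coefficient on the left is below 1, and $(\zeta+1/3)^2\le\zeta^2+2\zeta-1/4$ for $\zeta\ge1/2$. If $\nu=2/3$, then $r<1/4$ and the coefficient is below $3/2$. In that case we use $\frac32(\zeta+\frac14)^2\le\zeta^2+2\zeta-\frac2{15}$ on $[1/2,1]$.

In the last state $\zeta=1/2$, and $W\ge q+1$ follows from

$$2(1+r)^2-m^2(1+2r)^2\ge1/2.$$

Either $m=25/24$ and $0\le r\le1/3$, or $m=13/12$ and $0\le r\le e^{-3/2}$. In both cases the left side is concave in $r$ and exceeds $0.53$ at the endpoints. ■

### C. Proof to Lemma 3

Write $N=m_um_vN_0$ and $P=m_um_vP_0$. Steps 1 and 2 show that

$$N_0\ge\sigma,\qquad P_0\ge\sigma\cosh y_*.\tag{14}$$

Since $0\le\theta(y)\le1$, it then remains to prove

$$\cosh y\le m_um_v\big[1+\theta(y)(\cosh y_*-1)\big],\qquad 0\le y\le y_*.\tag{15}$$

*Step 1: the bound on $N_0$.* We have $N^2\ge(\alpha_u^2-\beta_u^2)(\alpha_v^2-\beta_v^2)$, so $N_0^2\ge c_uc_v/(A_uA_v)$. Along the track, $c$ is nondecreasing and $cA$ is nonincreasing. If $u$ has the later state, then $1\le c_u/c_v\le A_v/A_u$. Therefore

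$$\frac{(c_u+c_v)^2}{c_uc_v}\le\frac{(A_u+A_v)^2}{A_uA_v},$$

which gives $\sigma\le N_0$.

*Step 2: the bound on $P_0$.* Let $\Omega^2=(\ell_u+\ell_v)(\ell_uz_u^2+\ell_vz_v^2)$. Then

$$\sigma\cosh y_*=\frac{c_u+c_v}{2\Omega},\qquad P_0=\frac{\Gamma s_us_v(1+z_uz_v)}{z_uz_v\sqrt{(1+z_u^2)(1+z_v^2)}}.$$

On legs 1 and 2 we have $\ell=1/s$, and the claim becomes

$$\frac{\ell_uz_u+\ell_vz_v}{\Omega}\le\frac{1+z_uz_v}{\sqrt{(1+z_u^2)(1+z_v^2)}}.$$

Use the identities

$$\Omega^2=(\ell_uz_u+\ell_vz_v)^2+\ell_u\ell_v(z_u-z_v)^2,\qquad (1+z_u^2)(1+z_v^2)=(1+z_uz_v)^2+(z_u-z_v)^2.$$

The claim thus holds if $z_u=z_v$ or if $\ell_uz_u+\ell_vz_v\le\sqrt{\ell_u\ell_v}\,(1+z_uz_v)$. When $z_u\ne z_v$, we may assume $\ell_v=1$. The last inequality then reads $(z_u/\sqrt{s_u}-1)(z_v\sqrt{s_u}-1)\ge0$, which holds because $1\le s_u\le z_u^2$.

Now let $u$ move along leg 3 while $v$ stays on an earlier leg. Then $c_u$ is constant, and $(P_0\Omega)^2$ is a fixed positive multiple of

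$$\ell_uz_u^2+\ell_v^2z_v^2/\ell_u+\ell_v(z_u^2+z_v^2).$$

This grows as $\ell_u$ decreases, since $\ell_uz_u\le\ell_vz_v$. Last, if both states are on leg 3, then $2P_0\Omega=2\Gamma\tau(\ell_u+\ell_v)/\sqrt{\ell_u\ell_v}\ge4\Gamma\tau=c_u+c_v$.

*Step 3: ineq. (15) on the sparse track.* The bracket equals $1+\mu(z_*)k(y)$, whereas $\cosh y=1+\mu(e^y)k(y)$. If $z_*\le z_c$, the monotonicity of $\mu$ proves (15). Otherwise,

$$\frac{\cosh y}{1+\mu(z_*)k(y)}\le\frac{1+\mu(z_c)k(y_*)}{1+\mu(z_*)k(y_*)}=m(z_*)\le m_um_v,$$

because $m$ is nondecreasing and at least 1.

*Step 4: a monotonicity property on the dense track.* We show that $\theta(y)/(\cosh y-1)$ is nonincreasing on $(0,y_*]$. Let $C=\coth(y/2)$ be the logarithmic derivative of $\cosh y-1$. Since $k'\le2k$ and $k(y)\le k(y_*)$, it suffices to prove

$$CS-S'\ge0,\qquad p(CS-S')\ge(1-p)(2-C).\tag{16}$$

Suppose first that $y\le y_0$, and put $x=\pi y/(2y_0)$. Using $C\ge2/y$, we get

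$$CS-S'\ge C\sin x\,(\sin x-x\cos x)\ge C(y/y_0)^4.$$

The last step holds because $\sin x/x$ and $(\sin x-x\cos x)/x^3$ decrease on $(0,\pi/2]$. This settles (16) if $p=1$.

If $p<1$, then $p/(1-p)=y_0/(3.5-y_0)\ge y_0^4/16$. With $t=y/2$, we therefore need only $t^4\ge2\tanh t-1$. This is trivial for $t\le1/2$. For $t\ge1/2$, tangent lines at $0.7$ give

$$t^4\ge0.2401+1.372(t-0.7)\ge0.21+1.27(t-0.7)\ge2\tanh t-1.$$

Suppose next that $y=y_0+\delta$ with $0<\delta\le\ln2$, and put $x=\pi\delta/(2y_0)<1$. Then $S=\cos^2x$ and

$$-S'=\frac{2x\cot x}{\delta}\sin^2x\ge\frac{1.28}{\delta}\sin^2x\ge C\sin^2x.$$

Here we used $C\le2$ when $\delta\le0.64$ and $C\le3/2$ otherwise. Hence $CS-S'\ge C$, and (16) follows once $p\ge1-C/2$.

We have $1-C/2\le\frac12-\frac1{2z_0-1}$. At $z_0=3$ this bound equals $0.3<\frac27\ln3$. Its derivative in $y_0$ is at most $0.24<2/7$, so it stays below $p$.

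*Step 5: ineq. (15) on the dense track.* By Step 4, the bracket in (15) is at least

$$1+\theta(y_*)(\cosh y-1)\ge(1-\xi)\cosh y,\qquad\text{where }\ \xi=p\,(1-S(y_*))(1-\operatorname{sech}y_*).$$

The function $\nu(\zeta-1)^2$ is convex in $\zeta^2$, and $z_*^2$ is the mean of $z_u^2$ and $z_v^2$. Evaluating $\zeta$ and $\nu$ at $z_*$ from now on, we get $m_um_v\ge1+\nu(\zeta-1)^2$. It remains to prove

$$\frac{\xi}{1-\xi}\le\nu(\zeta-1)^2.\tag{17}$$

The inequality $\sinh^{-2}t\ge t^{-2}-1/3$ gives $1-\operatorname{sech}y\le2/(5/3+4/y^2)\le0.388y$. Put $\delta=\ln\zeta\in[-\ln2,\ln2]$. Using $p\le2y_0/7$ and $1-S(y_*)\le(\pi\delta/2y_0)^2$, we obtain

$$\xi\le0.274\,(1+\delta/y_0)\,\delta^2,\qquad\text{while}\qquad \delta^2e^\delta\le(\zeta-1)^2.$$

There are three cases.

- If $\delta\ge0$, it suffices to show $0.274(1+\delta)(e^{-\delta}+0.3\delta^2)\le0.3$. The derivative of the left side has the sign of $0.6+0.9\delta-e^{-\delta}$, which is increasing. The maximum is thus at an endpoint, where the values are $0.274$ and less than $0.299$.
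- If $\delta<0$ and $y_0\le3/2$, then $1+\delta/y_0\le1+2\delta/3\le1.1e^\delta$. Thus $\xi\le0.302(\zeta-1)^2\le0.076$, which gives (17) with $\nu=1/3$.
- If $\delta<0$ and $y_0>3/2$, then $\xi\le0.548(\zeta-1)^2\le0.137$, which gives (17) with $\nu=2/3$. ■

### D. Proof to Lemma 4

Put $\psi_e=\psi_e^*$. Since $\sigma\le N$, the inequality in (8) holds at $y=0$. Let $y_e$ be the largest number in $[0,y_*]$ for which (8) holds. We verify (9), using $\cosh y/k(y)=e^{-y}/2$.

If $y_e=y_*$, then (7) gives

$$w_e\Lambda(pS(y_*)+1-p)\ge w_e\sigma\cosh y_*=\psi_e\cosh y_*+e^{-y_*}/2.$$

Otherwise, (8) is an equality at $y_e$. Multiply (7) at $y_e$ by $w_e$ and subtract this equality. We get

$$\frac{\cosh y_e}{k(y_*)}\le w_e(1-p)(P-N)\frac{k(y_e)}{k(y_*)}.$$

Hence $w_e(1-p)(P-N)\ge e^{-y_e}/2$. Adding this to (8) at $y_e$ gives (9). ■

### E. Proof to Lemma 5

Let $\alpha_-$ and $\alpha_+$ be the first and last values of $\alpha$ on the track. Set $\varepsilon_1=\varepsilon\alpha_-^2$ and $B=1+1/\varepsilon_1$. Choose an integer $J$ with $(J-1)\varepsilon_1\ge24B^2\alpha_+^2$, and set $T=JY$. Fix a root $o$, and write $h=h_o$ and $Z=Z_o$.

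*1) Choose a radius.* If $T<h(v)\le2T-Y$, a shortest path to $v$ contains a device $u$ with $T-Y<h(u)\le T$. Then $h_u(v)=h(v)-h(u)\le T$. Therefore

$$Z(2T-Y)\le3B+9B^2\le12B^2.$$

By pigeonholing, some $R\in\{T+Y,T+2Y,\dots,2T-Y\}$ satisfies

$$2\alpha_+^2\big(Z(R)-Z(R-Y)\big)\le\varepsilon_1.\tag{18}$$

The ball $\{h\le R\}$ contains at most $12B^2e^{4T}$ devices.

*2) Build the test vectors.* Fix a shortest-path tree of the ball, and let $t(v)$ be the number of tree links from $o$ to $v$. Put $F_v=e^{-h(v)}$ in the ball and $F_v=0$ elsewhere. In the ball, define unit vectors in $\mathbb R^3$ by

$$\omega_v=\Big(\sqrt p\cos\frac{\pi h(v)}{y_0},\ \sqrt p\sin\frac{\pi h(v)}{y_0},\ \sqrt{1-p}\,(-1)^{t(v)}\Big),$$

and choose unit vectors arbitrarily elsewhere.

Set $f_v=\alpha_vF_v$ and $g_v=\beta_vF_v\omega_v$ on the core. On every pendant device hanging from $v$, set

$$f=\tfrac b2(\alpha_v+\beta_v)F_v,\qquad g=-\tfrac a2(\alpha_v+\beta_v)F_v\omega_v.$$

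With $g^{(i)}$ denoting the coordinates of $g$, consider

$$\mathcal E=f^\top(L-aI)f+\sum_{i=1}^3g^{(i)\top}(bI-L)g^{(i)}.$$

By Lemma 1, the support of $f$ has bounded size, which is at most $\varepsilon n/b$ for large $n$. The projection of $f$ onto $\mathbf1$ then has squared norm at most $\varepsilon\|f\|^2/b$. The spectral hypothesis gives

$$\mathcal E\ge\varepsilon\|f\|^2\ge\varepsilon_1Z(R).\tag{19}$$

*3) Expand the quadratic forms.* Since $b-a=2$, the increments of $f$ and $g$ have equal norms across every link outside the core. Those links therefore cancel in $\mathcal E$. Each pendant device of $v$ contributes $-ab(\alpha_v+\beta_v)^2F_v^2/2$. Summing over the core, we get

$$\mathcal E=\sum_vQ_vF_v^2-\sum_{e=uv}2w_eF_uF_v\,\Lambda\Big(\frac{1-\langle\omega_u,\omega_v\rangle}2\Big).\tag{20}$$

Every term of the second sum is nonnegative.

Consider an open link inside the ball, and let $y=|h(u)-h(v)|\le y_e$. The argument of $\Lambda$ is at least $pS(y)$, and $2F_uF_v\cosh y=F_u^2+F_v^2$. By (8), the link's term is at least $\psi_e(F_u^2+F_v^2)$.

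For a tree link with child $v$, we have $y=y_e$, and the argument equals $pS(y_e)+1-p$. By (9), its term is at least $\psi_e(F_u^2+F_v^2)+F_v^2$.

Every device of the ball except $o$ is a child exactly once. If $h(v)\le R-Y$, all open links at $v$ stay inside the ball. Using $Q_v\le2\alpha_+^2$ for the remaining devices, we obtain

$$\mathcal E\le1-\sum_{h(v)\le R-Y}\Delta_vF_v^2+2\alpha_+^2\big(Z(R)-Z(R-Y)\big).$$

All deficits are nonnegative, so (18) and (19) give

$$\Delta_o+\varepsilon_1Z(T)\le1+\varepsilon_1.$$

Since $Z(T)\ge1$ and $\Delta_o\ge0$, we conclude that $\Delta_o\le1$ and $Z(T)\le B$. ■

### F. Proof to Theorem 2

Section VI-A proves attainment. For the lower bound, let $j_v$ now denote the degree in the whole topology. Put $t=1+n^{-1/2}$, $K=(tI-M)^{-1}$, $x_v=K_{vv}$, and $X_v=tx_v\ge1$.

For a link $e=uv$, let $\psi_e=M_{uv}K_{uv}\ge0$. The inverse of the $\{u,v\}$ block of $K$ is a Schur complement of $tI-M$. By the nonnegative Neumann series, its off-diagonal entry is at most $-M_{uv}$. Thus $M_{uv}\le K_{uv}/(x_ux_v-K_{uv}^2)$, which gives

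$$M_{uv}^2x_ux_v\le\psi_e(1+\psi_e).$$

Also, $\Psi_v:=\sum_{e\ni v}\psi_e=X_v-1-M_{vv}x_v$. Apply Cauchy–Schwarz, and note that $\sqrt{\Psi(\Psi+j_v)}$ has derivative at least 1 in $\Psi$. This gives

$$\sum_uM_{uv}\sqrt{x_ux_v}\le M_{vv}x_v+\sqrt{\Psi_v(\Psi_v+j_v)}\le\sqrt{(X_v-1)(X_v+j_v-1)}.$$

Dividing by $\sqrt{x_v}$ and summing over $v$, we obtain

$$\sum_v\sqrt{X_v}\le t\sum_v\sqrt{(1-1/X_v)(X_v+j_v-1)}.$$

Let $X=\max_vX_v$ and $\bar X=(\frac1n\sum_v\sqrt{X_v})^2\le X$. Cauchy–Schwarz and Jensen's inequality yield

$$\bar X\le t^2(1-1/\bar X)(X+d-1).$$

In particular, $\bar X>1$. If $X\le2$, we use that $x^2/(x-1)$ decreases on $(1,2]$ to get $X^2\le t^2(X-1)(X+d-1)$. Hence $X\ge\frac{d-1}{d-2}-O_d(n^{-1/2})$. This also holds if $X>2$, since $d\ge3$.

Finally, the spectral decomposition gives $\mathcal Z_{vv}\ge x_v-\frac1{n(t-1)}$. By eq. (2),

$$\mathcal H(M)\ge n\max_v\mathcal Z_{vv}\ge\frac{d-1}{d-2}\,n-O_d(\sqrt n).\qquad\blacksquare$$
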